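# On the typical condition number of complex tensors of given rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the condition number of the tensor rank decomposition for *random input*, that is, for a complex tensor drawn from the Gaussian density on the variety of tensors of border rank at most $r$. The order $d\ge3$ is fixed, the side lengths are comparable to a large integer $n$, and $r\le cn^{d-1}$ for a small constant $c>0$. This range reaches a constant fraction of the generic rank. We prove that the condition number is bounded by a constant with probability at least $1-e^{-n^{1/3}}$, and that the bound tends to the optimal value $1$ when $r=o(n^{d-1})$. The mean square of the relative angular condition number is of order $r$. In the same range we determine the degree of the $r$th secant variety of the Segre variety up to a relative error $e^{-n^{1/3}}$, and we give a polynomial-time approximate sampler for random input. All results come from one flow, which carries independent rank-1 tensors to the decomposition of a random input tensor.

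**Keywords** tensor rank decomposition; CPD; condition number; random input; degree of secant varieties; Moser flow

**Subject class** Primary 15A69, 65F35; Secondary 14N07, 53D05, 60B20

## 1. Introduction

Let $V=\mathbb C^{n_1}\otimes\cdots\otimes\mathbb C^{n_d}$. A *tensor rank decomposition*, or CPD, of $T\in V$ is a shortest expression

$$T=A_1+\cdots+A_r,\qquad A_i=a_i^1\otimes\cdots\otimes a_i^d.$$

The nonzero rank-1 tensors form the Segre manifold $\mathcal S$. Its dimension and its degree are

$$m=1-d+\sum_{k=1}^d n_k,\qquad \Delta=\frac{(m-1)!}{(n_1-1)!\cdots(n_d-1)!}.$$

Let $\Phi:\mathcal S^{\times r}\to V$ be the addition map. The closure $\sigma_r$ of its image is the cone over the $r$th secant variety. The condition number of [BV1] at $x=(A_1,\dots,A_r)$ is the norm of the derivative of the local inverse of $\Phi$:

$$\kappa(x)=\sup\Big\{\frac{\|u\|}{\|u_1+\cdots+u_r\|}\ :\ 0\ne u\in \mathrm T_x\mathcal S^{\times r}\Big\}\ \ge 1 .$$

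We write $\kappa(T)$ when $T$ has a unique decomposition.

Breiding and Vannieuwenhoven [BV2] began the probabilistic analysis of $\kappa$. They draw the summands independently, so it is the *output* of the decomposition problem that is random. To learn whether most instances are well conditioned, one must draw the *input*. Beltrán, Breiding and Vannieuwenhoven [BBV] introduced the following model over the reals.

**Definition 1.1.** A *Gaussian rank-$r$ tensor* is a random point of $\sigma_r$ whose density with respect to the induced Euclidean volume is proportional to $e^{-\|T\|^2}$.

The summands of such a tensor are dependent. Their joint density contains the Jacobian of $\Phi$, and it favors large summands that nearly cancel. For real tensors, [BBV] proves that $\kappa$ has infinite mean in rank two, and in higher rank under identifiability assumptions. It also proves that the angular condition number has finite mean in rank two, and conjectures this for all ranks. These results do not determine the *typical* size of either number. Indeed, [BBV] asks for a weak average-case analysis in the sense of [AL], and points out that even sampling from the model is difficult.

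We answer these questions over $\mathbb C$, for ranks up to a constant fraction of the generic rank. Fix $d\ge3$ and $L\ge1$. All our theorems assume that

$$n\le n_1,\dots,n_d\le Ln,\qquad 2\le r\le c\,n^{d-1},\qquad n\ge n_0. \tag{H}$$

The positive constants $c$, $n_0$, $C$, and those implicit in $O(\cdot)$, depend only on $d$ and $L$. We put

$$\eta=\max\Big\{\frac r{n^{d-1}},\frac1n\Big\}^{1/8},\qquad \varepsilon=e^{-n^{1/3}}.$$

We have not optimized these exponents.

**Theorem 1.2.** *Assume (H), and let $T$ be a complex Gaussian rank-$r$ tensor. Then*

$$\operatorname{Prob}\{\kappa(T)\le 1+C\eta\}\ge1-\varepsilon .$$

For the directions of the summands, no exceptional set has to be removed. Let $\kappa_{\rm ang}(T)$ be the norm of the derivative of $[T]\mapsto([A_1],\dots,[A_r])$, with the Fubini–Study metric on each projective space. This is the complex version of the angular condition number of [BBV], with the input error measured relative to $\|T\|$.

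**Theorem 1.3.** *Assume (H), and let $T$ be a complex Gaussian rank-$r$ tensor. Then*

$$\mathbb E\,\kappa_{\rm ang}(T)^2=(1+O(\eta))\,r .$$

For comparison, $\kappa_{\rm ang}^2=r$ for summands of equal norm with mutually orthogonal tangent spaces.

The normalizing constant in Definition 1.1 is, up to a power of $\pi$, the degree of $\sigma_r$. For $r=2$ this degree was computed by Cox and Sidman [CS], and small cases have been computed numerically [HIL]. Ciliberto and Russo [CR] proved the general lower bound $\binom{\operatorname{codim}\sigma_r+r}{r}$. The degree also governs the number of paths in homotopy membership tests [BDHM]. Bézout's theorem bounds it above by $\Delta^r/r!$, ignoring all the tuples whose sum is zero. Our analysis shows that those tuples contribute almost nothing.

**Theorem 1.4.** *Assume (H). Then*

$$(1-\varepsilon)\,\frac{\Delta^r}{r!}\ \le\ \deg\sigma_r\ \le\ \frac{\Delta^r}{r!}.$$

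For $n\times n\times n$ tensors of rank $\lfloor cn^2\rfloor$, this determines an integer with $\Theta(n^3)$ digits up to a factor $1-o(1)$.

### Statement of the technical contributions

A *random rank-1 tuple* consists of $r$ independent Gaussian rank-1 tensors. Up to the lengths of the summands, which do not affect $\kappa$, this is the complex form of the model in [BV2]. We move such a tuple by the implicit differential equation

$$\dot A_i=-P_i\sum_{j\ne i}\Big(\tfrac12A_j+t\,\dot A_j\Big),\qquad 0\le t\le1, \tag{1.1}$$

where $P_i$ is the orthogonal projection onto $\mathrm T_{A_i}\mathcal S$. This is an instance of Moser's method [Mo]. Wherever it exists, the flow carries the Gaussian volume of $\mathcal S^{\times r}$ to that of $\sigma_r$. The difficulty is to show that almost all trajectories reach time $1$.

Let $\vartheta(x)$ be the smallest number such that, for all $u\in\mathrm T_x\mathcal S^{\times r}$ and all $i$,

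$$\Big|\,\|u_1+\cdots+u_r\|^2-\|u\|^2\Big|\le\vartheta(x)\|u\|^2,\qquad \Big|\frac{r\|A_i\|^2}{\|x\|^2}-1\Big|\le\vartheta(x).$$

**Theorem 1.5.** *Assume (H), and let $x(0)$ be a random rank-1 tuple. With probability at least $1-\varepsilon$, equation (1.1) has a solution on $[0,1]$ along which $\vartheta(x(t))<C\eta\le\frac14$.*

The proof approximates the trajectory by its Taylor polynomial of degree $O(\log n)$. A phase symmetry allows us to compare the matrices that control the Taylor coefficients with matrices built from independent Gaussian vectors. The comparison iterates the Maurey–Pisier inequality [Pi], in the manner of Adamczak and Wolff [AW]. Since the Taylor polynomial can be computed, we also obtain a sampler.

**Corollary 1.6.** *Assume (H), fix $B>0$, and let $n$ be large in terms of $B$. Using $n^{O(1)}$ Gaussian samples, arithmetic operations and root extractions, one can compute a tuple in $\mathcal S^{\times r}$ with the following property. In a suitable coupling, it lies within distance $n^{-B}$ of the decomposition of a complex Gaussian rank-$r$ tensor, with probability at least $1-\varepsilon$.*

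### Structure of the article

Section 2 collects facts on degrees and volumes. Section 3 derives Theorems 1.2–1.4 from Theorem 1.5. Section 4 proves Theorem 1.5 and Corollary 1.6, using a random matrix estimate whose proof is in Appendix A. Section 5 discusses what remains open.

## 2. Preliminaries and notation

Inner products are conjugate-linear in the first argument. Unmarked norms are Euclidean for vectors and tuples, and operator norms for linear maps. The value of $C$ may change between occurrences. We choose $c$ small and $n_0$ large at the end, so $\eta$ is as small as needed. Put $M=rm$.

Order the sides so that $n_1\ge\cdots\ge n_d$. By [BCO, Theorem 7.2], a general tensor in $\sigma_r$ has a unique decomposition whenever

$$r\le\Big(1-\frac{n_1+n_2+n_3-2}{n_1n_2}\Big)\frac{n_1\cdots n_d}{m}.$$

This holds under (H). Hence $\dim\sigma_r=M$, and $\Phi$ is generically $r!$-to-one.

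Let $\omega_{\rm FS}$ be the Fubini–Study form, normalized so that a line has area $1$. By Crofton's formula, it is the average of the currents of integration over hyperplanes. For an algebraic cone $Y$ of pure dimension $e$, Wirtinger's theorem [Mu, §5C] and polar coordinates give

$$\pi^{-e}\int_Y e^{-\|y\|^2}\,\mathrm{dvol}=\int_{\mathbb PY}\omega_{\rm FS}^{e-1}=\deg Y. \tag{2.1}$$

For every linear map $\ell$ on the ambient space we have

$$\int_{\mathbb PY\setminus\mathbb P\ker\ell}(\ell^*\omega_{\rm FS})^{e-1}\le\deg Y. \tag{2.2}$$

Indeed, the integral counts the points outside $\mathbb P\ker\ell$ that map into a general linear space of codimension $e-1$. These are isolated points of a linear section of $\mathbb PY$, so Bézout's inequality applies. The closure of $\mathcal S^{\times r}$ in $V^r$ has degree $\Delta^r$. Thus (2.2) gives

$$r!\,\deg\sigma_r\le\Delta^r. \tag{2.3}$$

The unit sphere of $\mathcal S$ is an orbit of $U(n_1)\times\cdots\times U(n_d)$. A Gaussian rank-1 tensor is therefore a product of independent uniform unit vectors, multiplied by the norm of an independent standard Gaussian vector in $\mathbb C^m$.

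## 3. The condition number of a Gaussian tensor

In this section we take Theorem 1.5 for granted. Consider the Hermitian forms

$$H_t(u,u')=(1-t)\sum_i\langle u_i,u_i'\rangle+t\,\Big\langle\sum_iu_i,\sum_iu_i'\Big\rangle$$

on $V^r$. Let $\omega_t$ be the restriction of $\operatorname{Im}H_t$ to $\mathcal S^{\times r}$, and define the measures

$$\mu_t=\pi^{-M}e^{-H_t(x,x)}\,\frac{\omega_t^M}{M!}.$$

By (2.1), $\mu_0$ has mass $\Delta^r$, and its normalization is the law of a random rank-1 tuple. The measure $\mu_1$ has mass $r!\deg\sigma_r$. Its normalization is the law of the randomly ordered decomposition of a Gaussian rank-$r$ tensor.

**Lemma 3.1.** *Equation (1.1) defines a smooth time-dependent vector field on $\{\vartheta<1\}$. Its flow $\varphi_t$ satisfies $\varphi_t^*\mu_t=\mu_0$ wherever it is defined.*

*Proof.* If $\vartheta(x)<1$, then $H_t$ is positive definite on $\mathrm T_x\mathcal S^{\times r}$ for all $t\in[0,1]$. Put $\dot H=H_1-H_0$. Equation (1.1) says that $v=\dot x$ is the unique tangent vector with

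$$H_t(v,u)=-\tfrac12\dot H(x,u)\qquad\text{for all }u\in\mathrm T_x\mathcal S^{\times r}. \tag{3.1}$$

The 1-form $\lambda(u)=\frac12\operatorname{Im}\dot H(x,u)$ satisfies $\mathrm d\lambda=\dot\omega_t$, and (3.1) gives $\iota_v\omega_t=-\lambda$. By Cartan's formula,

$$\tfrac{\mathrm d}{\mathrm dt}\varphi_t^*\omega_t=\varphi_t^*(\dot\omega_t+\mathrm d\iota_v\omega_t)=0 .$$

Since $\mathcal S^{\times r}$ is a cone, we may take $u=x$ in (3.1). This gives

$$\tfrac{\mathrm d}{\mathrm dt}H_t(x,x)=\dot H(x,x)+2\operatorname{Re}H_t(v,x)=0.$$

So both factors of $\mu_t$ are preserved. ∎

*Proof of Theorems 1.2 and 1.4.* Let $\Omega$ be the open set of initial points for which the conclusion of Theorem 1.5 holds. The map $\varphi_1$ is a diffeomorphism from $\Omega$ onto its image. By Lemma 3.1 and (2.3),

$$(1-\varepsilon)\Delta^r\le\mu_0(\Omega)=\mu_1(\varphi_1\Omega)\le r!\deg\sigma_r\le\Delta^r. \tag{3.2}$$

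This proves Theorem 1.4. It also shows that the decomposition $x$ of a Gaussian rank-$r$ tensor lies in $\varphi_1\Omega$ with probability at least $1-\varepsilon$. Hence

$$\operatorname{Prob}\{\vartheta(x)\ge C\eta\}\le\varepsilon. \tag{3.3}$$

Theorem 1.2 follows, because $\kappa\le(1-\vartheta)^{-1/2}$. ∎

This argument never examines an ill-conditioned decomposition. The well-conditioned ones already use up almost all the mass that Bézout's theorem allows. The same principle controls the tail of $\kappa_{\rm ang}$.

*Proof of Theorem 1.3.* We first note that

$$\max_i\frac{\|T\|}{\|A_i\|}\le\kappa_{\rm ang}\le\kappa\,\max_i\frac{\|T\|}{\|A_i\|}.$$

For the lower bound, move a single $A_i$ in a tangent direction orthogonal to $A_i$. For the upper bound, represent a tangent vector at $[T]$ by a vector orthogonal to $T$. Since $x$ is tangent at $x$, we have $|\,\|T\|^2-\|x\|^2|\le\vartheta\|x\|^2$. Consequently

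$$\kappa_{\rm ang}^2=(1+O(\vartheta))\,r\qquad\text{whenever }\vartheta\le\tfrac12. \tag{3.4}$$

We now work on the open part of $\mathbb P(\mathcal S^{\times r})\subset\mathbb P(V^r)$ where $\kappa<\infty$. Let $\varpi$ and $\varpi_i$ be the pullbacks of $\omega_{\rm FS}$ under $[x]\mapsto[T]$ and $[x]\mapsto[A_i]$. Then $\varpi$ is a Kähler form, and the law of $[x]$ is $\varpi^{M-1}/(r!\deg\sigma_r)$. Let $e_i$ be the squared Hilbert–Schmidt norm of the complex derivative of $[T]\mapsto[A_i]$. We have

$$\kappa_{\rm ang}^2\le\sum_ie_i,\qquad e_i\,\varpi^{M-1}=(M-1)\,\varpi_i\wedge\varpi^{M-2}.$$

By Crofton's formula, $\int\varpi_i\wedge\varpi^{M-2}$ is the average, over hyperplanes $W\subset V$, of the integral of $\varpi^{M-2}$ over $\{A_i\in W\}$. The closure of this set is a cone of degree at most $\Delta^r$. By (2.2) and (3.2),

$$\mathbb E\,e_i\le\frac{M-1}{1-\varepsilon}. \tag{3.5}$$

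Let $\chi=\min\{1,\max\{0,2-4\vartheta\}\}$. Its support is compact, since there $\vartheta\le\frac12$ and the summands have comparable norms. On that support, the metric of $\varpi$ is within a constant factor of the metric induced by $\mathbb P(V^r)$. The derivative of $P_i$ with respect to $A_i$ has norm at most $C/\|A_i\|$. Hence $\chi$ and $f_i=\log(\|A_i\|^2/\|T\|^2)$ are locally Lipschitz there, with constants at most $n^C$.

We have $\varpi_i-\varpi=\mathrm{dd}^cf_i$. Stokes' theorem gives

$$\int\chi\,(\varpi_i-\varpi)\wedge\varpi^{M-2}=-\int\mathrm d\chi\wedge\mathrm d^cf_i\wedge\varpi^{M-2}.$$

The form $\mathrm d\chi$ vanishes where $\vartheta<\frac14$. So (3.3) yields $|\mathbb E\,\chi\,(e_i-M+1)|\le n^C\varepsilon$, and also $\mathbb E\chi\ge1-\varepsilon$. Subtracting from (3.5) and summing over $i$, we obtain

$$\mathbb E\,(1-\chi)\,\kappa_{\rm ang}^2\le n^C\varepsilon .$$

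By (3.3) and (3.4), $\mathbb E\,\chi\,\kappa_{\rm ang}^2=(1+O(\eta))r$. Since $n^C\varepsilon\le\eta$ for large $n$, the theorem follows. ∎

## 4. The flow from random output to random input

### 4.1. Fields and contractions

Let $\xi$ consist of vectors $g_i^0\in\mathbb C^m$ and $g_i^k\in\mathbb C^{n_k}$, for $1\le i\le r$ and $1\le k\le d$. All entries are independent centered circular Gaussians of variance $1/n$.

Let $\mathbb T$ be the group of arrays of unit complex numbers $(\zeta_i^k)$ such that $\prod_{k=1}^d\zeta_i^k$ does not depend on $i$. It acts by $g_i^k\mapsto\zeta_i^kg_i^k$ and fixes $g_i^0$. This action preserves the law of $\xi$.

**Definition 4.1.** A *field of type $k$* is a function $y(\xi)=(y_1,\dots,y_r)\in(\mathbb C^{n_k})^r$, smooth wherever all $g_i^l$ are nonzero, such that $y_i(\zeta\xi)=\zeta_i^k\,y_i(\xi)$ for all $\zeta\in\mathbb T$. We write $Dy$ for its real derivative and put $|y|_\infty=\max_i\|y_i\|$.

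Two real-multilinear operations produce new fields.

- A *pointwise product* has entries $\langle y_i,y_i'\rangle\,y_i''$, where $y$ and $y'$ have the same type. It has the type of $y''$.
- A *contraction* takes fields $y^l$ for $1\le l\le d$ and $z^l$ for $l\ne k$, each of type $l$. It is the field of type $k$ with entries

$$\Gamma_i=\sum_{j\ne i}y_j^k\prod_{l\ne k}\langle z_i^l,y_j^l\rangle. \tag{4.1}$$

A *partial* of an operation is the real-linear operator obtained by fixing all arguments but one. A partial of a pointwise product has norm at most the product of the norms $|\cdot|_\infty$ of its fixed arguments. The partial of (4.1) in $z^l$ is block diagonal. So $|\Gamma|_\infty$ is at most the norm of that partial times $|z^l|_\infty$.

Put $p=\lfloor\sqrt n\rfloor$. For a random element $X$ of a normed space and a *weight* $1\le h\le2p$, let

$$[X]_h=\big(\mathbb E\|X\|^{2p/h}\big)^{h/2p}.$$

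This is nonincreasing in $h$, and Hölder's inequality reads $[XY]_{h+h'}\le[X]_h[Y]_{h'}$. The following estimate is proved in Appendix A.

**Proposition 4.2.** *Assume (H), and suppose that all weights below are at most $2p$.*

1. *Every field $y$ satisfies $[\,|y|_\infty]_{h+1}\le C[Dy]_h$.*
2. *Let $\mathcal F$ be a partial of a contraction whose fixed arguments are fields $y^{(1)},\dots,y^{(2d-2)}$. Then*

$$[\mathcal F]_{1+\sum_lh_l}\le C\eta\prod_l[Dy^{(l)}]_{h_l}.$$

No independence between the fields is assumed.

### 4.2. The Taylor series of the flow

Both (1.1) and $\vartheta$ are invariant under a common scaling of the summands. We may therefore divide the random rank-1 tuple by $\sqrt m$. By Section 2, its factors can then be written as

$$a_i^k(0)=\rho_i\,\frac{g_i^k}{\|g_i^k\|},\qquad \rho_i=\big(\sqrt{n/m}\,\|g_i^0\|\big)^{1/d}.$$

To obtain polynomial equations, we introduce further unknowns $b_i^k$, which will equal $a_i^k/\|a_i^k\|^2$. Their initial values are $b_i^k(0)=\rho_i^{-2}a_i^k(0)$.

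The arrays $a^k(0)$ and $b^k(0)$ are fields of type $k$. Their derivatives are block diagonal in $i$. The $i$th block has norm at most $C\max_l(\|g_i^l\|+\|g_i^l\|^{-1})^C$. Each $\|g_i^l\|^{\pm1}$ has bounded $L^q$ norm for $q\le n$, and $r^{1/2p}\le C$. Hence

$$[Da^k(0)]_1+[Db^k(0)]_1\le C. \tag{4.2}$$

Let $J_i$ be the derivative of $(a_i^1,\dots,a_i^d)\mapsto A_i$. Define operators $E$ and $\Lambda$ on arrays $y=(y_i^k)$ by

$$(Ey)_i=J_i^*\sum_{j\ne i}J_jy_j,\qquad (\Lambda y)_i^k=\Big(\prod_{l\ne k}\langle b_i^l,b_i^l\rangle\Big)\Big(y_i^k-\tfrac{d-1}d\langle a_i^k,y_i^k\rangle\,b_i^k\Big).$$

Each component $(Ey)^k$ is a sum of $d$ contractions. Each term of $\Lambda y$ uses at most $d$ pointwise products. Consider the system

$$\begin{aligned}
w&=-\Lambda E\big(\tfrac1{2d}a+tw\big),\qquad \dot a=w,\\
\dot b_i^k&=\langle b_i^k,b_i^k\rangle w_i^k-\langle b_i^k,w_i^k\rangle b_i^k-\langle w_i^k,b_i^k\rangle b_i^k .
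\end{aligned}\tag{4.3}$$

A solution with nonzero vectors $a_i^k$ gives a solution of (1.1), as follows. The vector $a_i^k/\|a_i^k\|^2$ solves the last equation, so it equals $b_i^k$. Let $\Pi_k$ be the projection onto $a_i^1\otimes\cdots\otimes\mathbb C^{n_k}\otimes\cdots\otimes a_i^d$, and let $\Pi_0$ be the projection onto $\mathbb CA_i$. Then

$$J_i\Lambda_iJ_i^*=\sum_{k=1}^d\Pi_k-(d-1)\Pi_0=P_i. \tag{4.4}$$

Since $J_ja_j=d\,A_j$, applying $J_i$ to the first equation of (4.3) gives (1.1).

Put $s=tw$. System (4.3) has a unique formal power series solution in the real variable $t$. Call its coefficients $a_{(\nu)},b_{(\nu)},s_{(\nu)}$, with $s_{(0)}=0$. The first equation expresses $s_{(\nu)}$ through coefficients of lower order. The other two then give $\nu a_{(\nu)}$ and $\nu b_{(\nu)}$.

**Lemma 4.3.** *Each of the $d$ components $y$ of $a_{(\nu)}$, $b_{(\nu)}$ or $s_{(\nu)}$ is a field. If $C(\nu+1)\le2p$, then*

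$$[Dy]_{C(\nu+1)}\le C\,(C\eta)^\nu .$$

*Proof.* Unfold the recursion. It writes $y$ as a real linear combination of trees, whose leaves are initial fields and whose inner nodes are our two operations. By induction, every tree of order $\nu$ has exactly $\nu$ contractions. It has at most $(d+2)\nu$ inner nodes, and at most $(d+2)\nu-1$ if it belongs to $s_{(\nu)}$.

The sums of the absolute values of the coefficients of these trees are majorized by the Taylor coefficients of the solution of the scalar system

$$\mathsf s=Ct\,\mathsf x^{C}(\mathsf x+\mathsf s),\qquad \mathsf x=1+3\mathsf x^2\mathsf s,$$

where $C$ is an integer. Here $\mathsf x$ majorizes both $a$ and $b$. The solution is analytic at $t=0$ by the implicit function theorem. So these sums are at most $C^{\nu+1}$.

Now consider a node whose arguments $y^{(l)}$ have weights $h_l$, and give its output the weight $2+\sum h_l$. By the product rule, the derivative of the output is the sum of the partials composed with the $Dy^{(l)}$. Proposition 4.2 and Hölder's inequality bound it by $C\prod[Dy^{(l)}]_{h_l}$, with an extra factor $\eta$ if the node is a contraction.

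Starting from (4.2), a tree of order $\nu$ therefore has weight at most $C(\nu+1)$ and derivative bounded by $C^{\nu+1}\eta^\nu$. Summing over the trees proves the lemma. ∎

### 4.3. Proof of Theorem 1.5

Let $K=\lceil B'\log_2n\rceil$, where $B'$ is a large constant. The constants $c$ and $C$ below do not depend on $B'$.

*Step 1: a good event.* Consider the following bounds on the coefficients of order at most $K$.

- Every coefficient $y$ of order $\nu$ has $|y|_\infty\le C(C\eta)^\nu$.
- Every partial of a contraction, evaluated at coefficients whose orders sum to $\nu$, has norm at most $C\eta(C\eta)^\nu$.
- $|\rho_i-1|\le n^{-1/4}$ for all $i$.

The first two items consist of at most $(CK)^{2d}$ inequalities. By Lemma 4.3 and Proposition 4.2, each holds in a norm $[\cdot]_h$ with $h\le CK$. After multiplying the bound by $e$, Markov's inequality shows that it fails with probability at most $e^{-2p/(CK)}$. The third item fails with probability at most $2re^{-\sqrt n/C}$. For large $n$ the total is at most $\varepsilon$. From now on we assume all these bounds, with $C\eta\le\frac12$.

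*Step 2: an approximate solution.* Let $\tilde a,\tilde b,\tilde s$ be the series truncated after order $K$, and put $\tilde w=\tilde s/t$. Summing geometric series gives, for $0\le t\le1$,

$$|\tilde a-a(0)|_\infty+|\tilde b-b(0)|_\infty+|\tilde w|_\infty\le C\eta. \tag{4.5}$$

By multilinearity, every partial of a contraction with arguments among the components of $\tilde a$ and $\tilde w$ has norm at most $C\eta$.

Write (4.3) as $w=F(t,\mathbf z,w)$ and $\dot{\mathbf z}=G(\mathbf z,w)$, where $\mathbf z=(a,b)$. The preceding bounds and the remarks after (4.1) show that the derivatives with respect to $(\mathbf z,w)$ satisfy

$$\|\partial F\|\le C\eta\le\tfrac14,\qquad\|\partial G\|\le C\qquad\text{at }(\tilde{\mathbf z}(t),\tilde w(t)). \tag{4.6}$$

The Euclidean norm of either operation is at most the product of the Euclidean norms of its arguments. Also $\|y\|\le\sqrt r\,|y|_\infty$. This has two consequences.

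First, the second derivatives of $F$ and $G$ are at most $n^C$ within distance $1$ of $(\tilde{\mathbf z},\tilde w)$. So (4.6) holds with doubled bounds within a distance $\delta=n^{-C}$.

Second, the truncated series satisfy (4.3) up to at most $K^C$ products of coefficients, each of total order at least $K$. For large $n$, both residuals therefore have Euclidean norm at most

$$\tau=n^C2^{-K}\le n^{C-B'}.$$

*Step 3: the exact solution.* Choose $B'$ so that $\tau\le\delta/n$. Suppose that $\|\mathbf z-\tilde{\mathbf z}\|\le\delta/4$. The equation $w=F(t,\mathbf z,w)$ is affine in $w$, with linear part of norm at most $\frac12$. It has a unique solution, which is smooth in $(t,\mathbf z)$ and satisfies

$$\|w-\tilde w\|\le\|\mathbf z-\tilde{\mathbf z}\|+2\tau .$$

As long as the exact solution stays in this neighborhood, we have $\|\dot{\mathbf z}-\dot{\tilde{\mathbf z}}\|\le C(\|\mathbf z-\tilde{\mathbf z}\|+\tau)$. By Grönwall's inequality it never leaves the neighborhood. It therefore exists on $[0,1]$, and

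$$\|\mathbf z(t)-\tilde{\mathbf z}(t)\|\le C\tau. \tag{4.7}$$

By (4.5) and (4.7), all $\|a_i^k(t)\|$ equal $1+O(\eta)$. So we have a solution of (1.1), and the second inequality in the definition of $\vartheta$ holds with $C\eta$.

Step 2 and (4.7) also give $\|E\|\le C\eta$ along the solution. Given a tangent vector $u$, put $y_i=\Lambda_iJ_i^*u_i$. Then $\|y\|\le C\|u\|$, and $J_iy_i=u_i$ by (4.4). Hence

$$\Big|\,\|u_1+\cdots+u_r\|^2-\|u\|^2\Big|=|\langle y,Ey\rangle|\le C\eta\|u\|^2 .$$

This is the first inequality, and the theorem is proved. ∎

*Proof of Corollary 1.6.* Draw $\xi$ and compute the coefficients up to order $K$ from the recursion. This takes $n^{O(1)}$ operations. Output the tensors $\sqrt m\,\tilde a_i^1(1)\otimes\cdots\otimes\tilde a_i^d(1)$. If $B'$ is large enough, then on the good event (4.7) places the output within $n^{-B}$ of $\varphi_1(x(0))$.

By Lemma 3.1 and (2.3), the image of $\mu_0|_\Omega/\Delta^r$ under $\varphi_1$ is dominated by the probability measure $\mu_1/(r!\deg\sigma_r)$. So there is a coupling in which $\varphi_1(x(0))$ equals the decomposition of a Gaussian rank-$r$ tensor whenever $x(0)\in\Omega$. ∎

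## 5. Conclusions

Under (H), all but a fraction $e^{-n^{1/3}}$ of the complex tensors of rank $r$ have a well-conditioned decomposition. The exceptional tensors are also negligible for the mean square of the angular condition number. Thus, in this range, drawing the input at random does not typically produce a sensitive problem.

Two restrictions remain. The constant $c$ comes from the radius of convergence of a majorant series, and our argument does not reach ranks close to the generic rank. The complex field is used twice: the volume is a power of a symplectic form, and the total volume is bounded by a degree that is almost attained. Neither fact is available over the reals, and we make no claim about the real model of [BBV].

## Appendix A. Proof of Proposition 4.2

A *Gaussian array* has independent centered circular Gaussian entries of variance $1/n$. We first reduce to Gaussian arrays that are independent of each other and of $\xi$.

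**Lemma A.1.** *Let $\mathcal F$ be a real-multilinear map in $e$ arguments, with values in a finite-dimensional normed space. Let $y^{(1)},\dots,y^{(e)}$ be fields. Suppose that, whenever a proper (possibly empty) subset of these fields is replaced by constant arrays, the resulting function of $\xi$ has average zero on every orbit of $\mathbb T$. Then, for independent Gaussian arrays $\gamma^{(l)}$ and $1+\sum h_l\le 2p$,*

$$[\mathcal F(y^{(1)},\dots,y^{(e)})]_{1+\sum h_l}\le e!\,(\pi/2)^e\,[\mathcal F(\gamma^{(1)},\dots,\gamma^{(e)})]_1\prod_l[Dy^{(l)}]_{h_l}.$$

*Proof.* We use induction on $e$. The case $e=0$ is trivial. Put $f(\xi)=\mathcal F(y^{(1)},\dots,y^{(e)})$ and $h=1+\sum h_l$.

Let $\xi'$ be an independent copy of $\xi$. The arc $\xi\sin\theta+\xi'\cos\theta$, for $0\le\theta\le\pi/2$, almost surely stays where $f$ is smooth. At each $\theta$, its position and velocity have the law of $(\xi,\xi')$. Integrating along the arc gives the Maurey–Pisier inequality

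$$[f(\xi)-f(\xi')]_h\le\tfrac\pi2\,[Df(\xi)\xi']_h.$$

If the right side is finite, then $f$ is integrable, and the hypothesis gives $\mathbb Ef=0$. By Jensen's inequality, the right side then bounds $[f]_h$.

We have $Df(\xi)\xi'=\sum_l\mathcal F(\dots,Dy^{(l)}\xi',\dots)$. Given $\xi$, the vector $Dy^{(l)}\xi'$ is a centered real Gaussian vector. Its covariance is at most that of $\|Dy^{(l)}\|\gamma^{(l)}$. Replacing the former by the latter can only increase the expectation of a convex function. By Hölder's inequality, the $l$th term therefore has norm at most

$$[Dy^{(l)}]_{h_l}\,[\mathcal F(y^{(1)},\dots,\gamma^{(l)},\dots,y^{(e)})]_{h-h_l}.$$

Apply the induction hypothesis conditionally on $\gamma^{(l)}$. Then integrate over $\gamma^{(l)}$, using $h-h_l\ge1$. ∎

Next we bound Khatri–Rao products. Closely related bounds appear in [AHH]. The comparison with Wishart moments follows [HT] and [Bu]. We use the following standard consequence of Chevet's inequality and Gaussian concentration [Ve]. If $\gamma$ is a Gaussian array with at most $Ln$ rows and $X$ is a fixed matrix, then

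$$[\gamma X]_1\le C\big(\|X\|+\|X\|_F/\sqrt n\big). \tag{A.1}$$

**Lemma A.2.** *Let $r\le n^{d-1}$ and $e\le d-1$. Let $Q_e$ be the matrix with columns $\gamma_j^1\otimes\cdots\otimes\gamma_j^e$, for $1\le j\le r$, formed from independent Gaussian arrays with between $n$ and $Ln$ rows. Then*

$$[Q_e]_1\le C\big(1+\sqrt{r/n^e}\big).$$

*Proof.* Let $Y_1,\dots,Y_r$ be positive semidefinite $N\times N$ matrices with $\|Y_j\|\le1$ and $\|\sum Y_j\|\le\ell$, where $\ell$ is a positive integer. Wick's formula gives

$$\mathbb E\operatorname{tr}\Big(\sum_j\gamma_j\gamma_j^*\otimes Y_j\Big)^p=\sum_{\sigma\in\mathfrak S_p}c_\sigma\sum_{j\circ\sigma=j}\operatorname{tr}(Y_{j_1}\cdots Y_{j_p}), \tag{A.2}$$

with numbers $c_\sigma>0$ that depend neither on $r$ nor on the $Y_j$.

Give each cycle of $\sigma$ an auxiliary tensor factor $\mathbb C^r$, with basis $(\mathbf e_j)$. Then $\sum_{j\circ\sigma=j}Y_{j_1}\cdots Y_{j_p}$ is a product of $p$ operators, one for each position:

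- The first and last positions of a nontrivial cycle contribute the row $\sum Y_j\otimes\mathbf e_j^*$ and the column $\sum Y_j\otimes\mathbf e_j$. Each has norm at most $\sqrt\ell$.
- Its other positions contribute $\sum Y_j\otimes\mathbf e_j\mathbf e_j^*$, of norm at most $1$.
- A fixed point contributes $\sum Y_j$, of norm at most $\ell$.

So the inner sum in (A.2) has modulus at most $N\ell^{\#\sigma}$, where $\#\sigma$ is the number of cycles. Applying (A.2) to $\ell$ scalars equal to $1$, we see that its left side is at most $N\,\mathbb E\operatorname{tr}(\sum_{j\le\ell}\gamma_j\gamma_j^*)^p$.

Now condition on $Q_{e-1}$, with columns $q_j$, and put $\beta=\max\|q_j\|$. Take $Y_j=q_jq_j^*/\beta^2$ and $\ell=\lceil\|Q_{e-1}\|^2/\beta^2\rceil$. All dimensions are at most $n^C$, and $n^{C/2p}\le C$. By (A.1), the conditional $L^{2p}$ norm of $\|Q_e\|$ is at most $C(\beta+\|Q_{e-1}\|/\sqrt n)$. Since $[\beta]_1\le C$ and $\|Q_0\|=\sqrt r$, the lemma follows by induction. ∎

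**Lemma A.3.** *Every partial $\mathcal F$ of a contraction, evaluated at independent Gaussian arrays, satisfies $[\mathcal F]_1\le C\eta$.*

*Proof.* *The partial of (4.1) in $y^l$.* This is an $r\times r$ block matrix with zero diagonal blocks. Let $X$ be the same matrix with the terms $j=i$ restored. Then $\|\mathcal F\|\le2\|X\|$.

The map $X$ first forms the tensor $\sum_jy_j^1\otimes\cdots\otimes y_j^d$, and then contracts it with each $\bigotimes_{l'\ne k}z_i^{l'}$. Up to permutations and taking an adjoint, these two steps are independent matrices of the form $I\otimes Q_{d-1}$.

Put $f(r)=\mathbb E\operatorname{tr}(XX^*)^p$, keeping the side lengths fixed. Lemma A.2 gives

$$f(n^{d-1})^{1/2p}\le C.$$

For $r=1$, the matrix $X$ contains at least $d-2$ independent scalar factors $\langle z_1^{l'},y_1^{l'}\rangle$. Each has $L^{2p}$ norm at most $C\sqrt{p/n}\le Cn^{-1/4}$. Hence

$$f(1)^{1/2p}\le Cn^{-(d-2)/4}\le Cn^{-(d-1)/8}.$$

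The last inequality uses $d\ge3$.

In the Wick expansion of $f(r)$, a pairing imposes only equalities between summation indices. It therefore contributes a positive multiple of a power of $r$. So $f$ is a polynomial with nonnegative coefficients, and $\log f$ is convex in $\log r$. Interpolating between the two bounds gives

$$[X]_1\le f(r)^{1/2p}\le C\,(r/n^{d-1})^{1/8}\le C\eta .$$

*The partial of (4.1) in $z^l$.* This operator is conjugate-linear and block diagonal. Its $i$th block has the matrix

$$\sum_{j\ne i}\theta_j\,y_j^k(y_j^l)^{T},\qquad \theta_j=\prod_{l'\ne k,l}\langle z_i^{l'},y_j^{l'}\rangle .$$

Condition on $\theta$ and apply (A.1), first to $y^k$ and then to $y^l$. The conditional $L^{2p}$ norm of the block is at most $C(\max_j|\theta_j|+\|\theta\|/\sqrt n)$.

As above, $[\max_j|\theta_j|]_1\le Cn^{-1/4}$. Lemma A.2 with $e=d-2$ gives $[\theta]_1\le C(1+\sqrt{r/n^{d-2}})$. Each block thus has $L^{2p}$ norm at most $C\eta$. Taking the maximum over $i$ costs a factor $r^{1/2p}\le C$. ∎

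*Proof of Proposition 4.2.* For (1), apply Lemma A.1 to the identity map, with the norm $|\cdot|_\infty$. Each $y_i$ transforms under a nontrivial character of $\mathbb T$, and $[\,|\gamma|_\infty]_1\le C$.

For (2), by Lemma A.3 it suffices to verify the hypothesis of Lemma A.1. Replace some, but not all, of the fields by constant arrays. Let $I_y$ and $I_z$ be the sets of types of the remaining fields among the $y^l$ and the $z^l$. The term of the partial with indices $i\ne j$ transforms under the character

$$\prod_{l\in I_y}\zeta_j^l\ \prod_{l\in I_z}\overline{\zeta_i^l}.$$

If $I_z$ contains some $l$, take $\zeta_i^l=\zeta_i^k=-1$ and all other entries equal to $1$. Since $k\notin I_z$, the character takes the value $-1$.

If $I_z$ is empty, choose $l\in I_y$. Take $\zeta_{i'}^l=-1$ for all $i'$, and all other entries equal to $1$. Again the value is $-1$.

Both choices lie in $\mathbb T$. So every term transforms under a nontrivial character and has average zero on each orbit. ∎

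## References

[AHH] A. Ambainis, A. W. Harrow, M. B. Hastings, Random tensor theory: extending random matrix theory to mixtures of random product states, *Comm. Math. Phys.* 310 (2012).

[AL] D. Amelunxen, M. Lotz, Average-case complexity without the black swans, *J. Complexity* 41 (2017).

[AW] R. Adamczak, P. Wolff, Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order, *Probab. Theory Related Fields* 162 (2015).

[BBV] C. Beltrán, P. Breiding, N. Vannieuwenhoven, The average condition number of most tensor rank decomposition problems is infinite, *Found. Comput. Math.* 23 (2023); arXiv:1903.05527.

[BCO] C. Bocci, L. Chiantini, G. Ottaviani, Refined methods for the identifiability of tensors, *Ann. Mat. Pura Appl.* 193 (2014).

[BDHM] A. Bernardi, N. S. Daleo, J. D. Hauenstein, B. Mourrain, Tensor decomposition and homotopy continuation, *Differential Geom. Appl.* 55 (2017).

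[Bu] A. Buchholz, Operator Khintchine inequality in non-commutative probability, *Math. Ann.* 319 (2001).

[BV1] P. Breiding, N. Vannieuwenhoven, The condition number of join decompositions, *SIAM J. Matrix Anal. Appl.* 39 (2018).

[BV2] P. Breiding, N. Vannieuwenhoven, On the average condition number of tensor rank decompositions, arXiv:1801.01673.

[CR] C. Ciliberto, F. Russo, Varieties with minimal secant degree and linear systems of maximal dimension on surfaces, *Adv. Math.* 200 (2006).

[CS] D. Cox, J. Sidman, Secant varieties of toric varieties, *J. Pure Appl. Algebra* 209 (2007).

[HIL] J. D. Hauenstein, C. Ikenmeyer, J. M. Landsberg, Equations for lower bounds on border rank, *Exp. Math.* 22 (2013).

[HT] U. Haagerup, S. Thorbjørnsen, Random matrices and K-theory for exact C\*-algebras, *Doc. Math.* 4 (1999).

[Mo] J. Moser, On the volume elements on a manifold, *Trans. Amer. Math. Soc.* 120 (1965).

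[Mu] D. Mumford, *Algebraic Geometry I: Complex Projective Varieties*, Springer, 1976.

[Pi] G. Pisier, Probabilistic methods in the geometry of Banach spaces, in *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.

[Ve] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
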